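\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\STA}{\hat S^{\textit{stable}}}

\title{A Sharp Isoperimetric Error Bound for Stability Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meinshausen and B\"uhlmann bounded the expected number of false selections of stability selection by $p\theta^2/(2\tau-1)$. Here $\tau>1/2$ is the threshold and $\theta=q/p$ is the fraction of variables kept by the base procedure. The order $\theta^2$ is best possible in general. We show that it can be reached only if single observations have a large influence. Otherwise the bound improves, for large samples and small $\theta$, to
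$(1+o(1))\,p\,\Phi(\sqrt2\,\Phi^{-1}(\theta)-\Phi^{-1}(\tau))$.
This is smaller by an unbounded factor for every $\tau>1/2$, it holds also for $\tau\le 1/2$, and its leading constant is optimal. It follows from a finite sample inequality for arbitrary independent data. For Gaussian data, no condition on influence is needed: the bound holds for every procedure based on the sample mean and covariance, including the Lasso and the graphical Lasso, uniformly in the dimension and the covariance matrix.
\end{abstract}

\section{Introduction}

Selecting variables, or edges of a graph, from high-dimensional data is much easier than saying how many of the selections are wrong. Stability selection \citep{MB} gives such a statement for almost any algorithm. The algorithm is run on half-samples, and a variable is retained if it is chosen in a fraction at least $\tau$ of the runs. Two disjoint half-samples are independent, so a variable which is chosen with probability $\theta$ in one run is retained with probability at most $\theta^2/(2\tau-1)$.

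This bound is known to be very conservative in applications. The tighter bounds in use \citep{SS,MM} rest on assumptions about the unknown distribution of the selection frequencies, which are supported by simulation. We derive the worst-case tail of this distribution from properties of the data and the algorithm. The answer is given by Gaussian isoperimetry, even when the data are not Gaussian. Stability selection itself is left unchanged.

\subsection{Preliminaries}

Let $Z_1,\ldots,Z_n$ be independent observations, not necessarily identically distributed. Let $I$ be a uniformly drawn subset of $\{1,\ldots,n\}$ of size $m=\lfloor n/2\rfloor$. For each regularisation parameter $\lambda\in\Lambda$, the base procedure computes a set $\hat S^\lambda(I)\subseteq\{1,\ldots,p\}$ from $(Z_i)_{i\in I}$, possibly using independent randomisation. We write $P^*$ and $E^*$ for probability and expectation given the data. With $N$ the set of noise variables, put
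\[
\STA=\{k:\ \max_{\lambda\in\Lambda}P^*(k\in\hat S^\lambda(I))\ge\tau\},\qquad V=|N\cap\STA|.
\]
Let $\hat S^\Lambda=\cup_{\lambda\in\Lambda}\hat S^\lambda$, $q=E|\hat S^\Lambda(I)|$ and $U_k=P^*(k\in\hat S^\Lambda(I))$. Every $k\in\STA$ satisfies $U_k\ge\tau$.

\begin{assum}[Low selection probability]\label{A1}
$E(U_k)\le\theta$ for all $k\in N$.
\end{assum}

Theorem 1 of \citet{MB} assumes i.i.d.\ data, exchangeable selection of the noise variables, and a procedure no worse than random guessing. It concludes, for $\tau>1/2$, that
\begin{equation}\label{MB}
E(V)\le\frac{q^2}{(2\tau-1)\,p}.
\end{equation}
The last two hypotheses enter the proof only by implying Assumption~\ref{A1} with $\theta=q/p$. As observed by \citet{SS}, one may instead take $N$ to be the set of all variables with $E(U_k)\le\theta$. Both readings apply below.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $G$ for a standard normal variable. Throughout, $\tau_0\in(0,1/2)$ is fixed and
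\[
\tau\in[\tau_0,1-\tau_0],\qquad 0<\theta\le\tau/3,\qquad z=\Phi^{-1}(\tau),\qquad L=\log(n/\theta).
\]
The letters $c$ and $C$ denote positive constants which depend only on $\tau_0$ and may change from line to line.

\subsection{Outline}

Section~\ref{sec.main} gives the general bound and a distribution-free example. Section~\ref{sec.gauss} treats procedures based on the sample covariance, shows that the bound is sharp, and discusses earlier work. A numerical comparison and a discussion follow in Sections~\ref{sec.num} and~\ref{sec.disc}. All proofs are in the Appendix.

\section{Isoperimetric error control}\label{sec.main}

\subsection{The bound}

The following function takes the place of $\theta^2/(2\tau-1)$.

\begin{definition}[Isoperimetric bound]
The function $\Gamma(t)=E\,\Phi(z-(t-G)_+)$ decreases strictly from $\tau$ to $0$. Set
\[
\Psi(\theta,\tau)=\Phi(-\Gamma^{-1}(\theta)),\qquad
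\Psi_0(\theta,\tau)=\Phi\big(\sqrt2\,\Phi^{-1}(\theta)-\Phi^{-1}(\tau)\big).
\]
\end{definition}

The closed form $\Psi_0$ is a good approximation to $\Psi$. Lemma~\ref{lem.psi} shows that
\begin{equation}\label{sandwich}
\Psi_0(\theta,\tau)\le\Psi(\theta,\tau)\le\Psi_0\big(\theta+(1-\tau)\Psi(\theta,\tau),\,\tau\big)
\end{equation}
and that, as $\theta\to0$,
\begin{equation}\label{asym}
\Psi(\theta,\tau)\sim\Psi_0(\theta,\tau)\sim\theta^2\sqrt{2\pi\log(1/\theta)}\;\exp\Big(-2z\sqrt{\log(1/\theta)}-z^2/2\Big).
\end{equation}
For $\tau>1/2$, the ratio $\Psi/\theta^2$ thus vanishes faster than any negative power of $\log(1/\theta)$. For $\tau\le1/2$, where (\ref{MB}) is not available, we still have $\Psi=\theta^{2-o(1)}$.

We measure the influence of an observation on the probit scale, ignoring changes among extremely small probabilities.

\begin{definition}[Influence]
Let $\zeta=(\theta/n)^5$, $r(x)=\zeta+(1-2\zeta)x$ and $\ell(x)=\Phi^{-1}(r(x))$. Let $U_k^{(i)}$ be the value of $U_k$ after $Z_i$ is replaced by an independent copy. For $\delta>0$, set
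\[
\omega_k(\delta)=\sum_{i=1}^nP\big(|\ell(U_k)-\ell(U_k^{(i)})|>\delta\big).
\]
\end{definition}

\begin{theorem}[Error control]\label{T1}
Consider any independent data and any base procedure satisfying Assumption~\ref{A1}. If $\delta\ge1/n$ and $\eps=L^{3/2}\delta^{1/3}\le c$, then
\begin{equation}\label{main}
E(V)\ \le\ (1+C\eps)\,|N|\,\Psi(\theta,\tau)\ +\ \frac C\delta\sum_{k\in N}\omega_k(\delta).
\end{equation}
In particular, under the hypotheses of (\ref{MB}), this holds with $\theta=q/p$ whenever $q/p\le\tau/3$.
\end{theorem}

\subsection{Example: ranking by scores}

For many screening rules, a small perturbation removes the last term of (\ref{main}) whatever the distribution of the data. Suppose that each variable receives a score on the subsample, and that changing one observation changes each score by at most $\Delta$. The base procedure adds independent $\mathcal N(0,\sigma^2)$ noise to the scores and keeps the $q$ largest.

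\begin{corollary}[Distribution-free control]\label{Cor}
For this procedure and any independent data satisfying Assumption~\ref{A1},
\[
E(V)\le(1+C\eps)\,|N|\,\Psi(\theta,\tau)\qquad\text{whenever}\quad\eps=L^{3/2}\max(4\Delta/\sigma,1/n)^{1/3}\le c.
\]
\end{corollary}

For rank correlations with a response, $\Delta$ is of order $1/n$. Taking $\sigma=n^{-3/4}$ gives $\eps=O(L^{3/2}n^{-1/12})$. The added noise is then of smaller order than the sampling error $n^{-1/2}$ of the scores.

\section{Procedures based on the sample covariance}\label{sec.gauss}

The Lasso, the randomised Lasso, orthogonal matching pursuit and the graphical Lasso all see a subsample only through its matrix of cross-products. We show that, for Gaussian data, this property is enough. No perturbation, continuity, sparsity or eigenvalue condition is required. We also allow some columns of the data to be fixed.

\begin{assum}[Gaussian columns]\label{A2}
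The data matrix is $(D,\,DA_1+\xi A_2)$, where $D,A_1,A_2$ are fixed matrices and $\xi$ is an $n\times d$ matrix of independent standard normal variables. On a subsample $I$, the base procedure uses only the matrix of inner products between the columns of the data, restricted to the rows in $I$. For some $\nu\in[L/n,\,n^{-1/2}]$ and every $I$, the projection onto the column space of $D_I$ has diagonal entries (leverages) at most $\nu$.
\end{assum}

\begin{theorem}[Error control for Gaussian data]\label{T2}
Under Assumptions~\ref{A1} and~\ref{A2}, if $\eps=(L^{13}\nu)^{1/8}\le c$, then
\[
E(V)\ \le\ (1+C\eps)\,|N|\,\Psi(\theta,\tau).
\]
In particular, this holds with $\eps=(L^{14}/n)^{1/8}$ for i.i.d.\ $\mathcal N_d(\mu,\Sigma)$ observations and any procedure which uses only the mean and covariance matrix of the subsample. Here $d$, $\mu$ and $\Sigma$ are arbitrary.
\end{theorem}

For the second statement, take $D$ to be a column of ones and $\nu=L/n$. With $\theta=q/p$ and $q\ge1$, we then have $\eps\to0$ as soon as $\log p=o(n^{1/14})$.

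\begin{remark}
In regression, only the noise variables have to be Gaussian. One conditions on the matrix $D$ formed by the intercept, the signal variables and the response, and reads both assumptions conditionally. Suppose, for example, that the noise variables are exchangeable, Gaussian and independent of $D$, and that the procedure treats them symmetrically and satisfies $|\hat S^\Lambda|\le q$. Then $\theta=q/|N|$ is admissible. If a fraction $b$ of the subsamples violates the leverage condition, the theorem applies with $\tau-b$ in place of $\tau$. Indeed, selecting nothing on these subsamples lowers $U_k$ by at most $b$, and the proof then needs no condition on them.
\end{remark}

\begin{remark}\label{rem.B}
Suppose that $P^*$ is approximated by $B$ independently drawn subsamples or complementary pairs. Then the results above hold with $L/\sqrt B$ added to $\eps$; see the end of Section~\ref{sec.pT2}.
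\end{remark}

The bound cannot be improved, and it fails if the procedure is unrestricted.

\begin{theorem}[Sharpness]\label{T3}
Let $n$ be even, let the observations be i.i.d.\ standard normal in $\mathbb R^p$, and let $N=\{1,\ldots,p\}$. The following procedures satisfy the hypotheses of (\ref{MB}) with $q=\theta p$.
\begin{itemize}
\item[(a)] Select $k$ if its subsample mean exceeds $-\Phi^{-1}(\theta)/\sqrt m$. Then
\[
E(V)\ge(1-CL^{1/2}n^{-1/6})\,p\,\Psi_0(\theta,\tau).
\]
\item[(b)] One procedure based on subsample maxima has $E(V)\ge p\theta^2$ for all $\tau$. Another has $E(V)\ge p\theta$ for all $\tau\le1/2$.
\end{itemize}
\end{theorem}

Let $\theta\to0$ with $L=o(n^{1/14})$. By Theorems~\ref{T2} and~\ref{T3}(a), the supremum of $E(V)$ over all i.i.d.\ Gaussian models and all procedures based on the mean and covariance, subject to Assumption~\ref{A1}, is
\[
(1+o(1))\;p\;\Phi\big(\sqrt2\,\Phi^{-1}(\theta)-\Phi^{-1}(\tau)\big).
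\]

\paragraph{Relation to other work.}
The closest results are due to \citet{SS}. They extend (\ref{MB}) to finitely many complementary pairs. They also tighten it when the selection frequencies have unimodal or $r$-concave distributions, and $r$-concavity allows thresholds below $1/2$. \citet{MM} integrate along the stability path. Their improved bounds assume that joint selection on several overlapping subsamples is as unlikely as under independence. For a fixed number of subsamples, all these bounds are of order at least $p\theta^2$. Our results use a polylogarithmic number of subsamples, reach a smaller order and identify the optimal constant. \citet{BDB} reduce the error by using smaller subsamples, which changes the base procedure; for half-samples they recover the order in (\ref{MB}). \citet{SM} prove a Hoeffding-type bound for independent data, which for half-samples does not vanish with $\theta$.

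Several ideas in the proofs have known sources. The probit-normal limit for subsampling a single thresholded statistic goes back to \citet{BY}. That this case should be extremal under low influence is in the spirit of the Majority is Stablest theorem \citep{MOO}; here we need small relative errors for very small probabilities. Our argument is a discrete version of combining the gradient bound of \citet{BL} with the isoperimetric inequality of \citet{Bob}. Lemma~\ref{lem.level} is a relative-error form of the level-one inequality \citep[Chapter 5]{OD}, and is related to the stability bound for bagging of \citet{SBW}. Lemma~\ref{lem.bob} adapts the martingale proofs of Bobkov's inequality by \citet{CHL} and \citet{BM}. The proof of Theorem~\ref{T2} uses the rotation argument of Maurey and Pisier \citep{Pis}, and restricts polynomials to Gaussian circles as in \citet{Kane}. The perturbation in Corollary~\ref{Cor} is borrowed from differential privacy \citep{DRS}.

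\section{Numerical comparison}\label{sec.num}

The table gives the ratio of $\theta^2/(2\tau-1)$ to $\Psi_0(\theta,\tau)$, to two significant digits. By (\ref{sandwich}), $\Psi$ exceeds $\Psi_0$ by less than ten per cent in each case.
\begin{center}
\begin{tabular}{l|ccc}
 & $\tau=0.6$ & $\tau=0.75$ & $\tau=0.9$\\ \hline
$\theta=0.05$ & 2.5 & 3.7 & 20\\
$\theta=0.01$ & 2.5 & 5.4 & 52\\
$\theta=0.001$ & 2.7 & 8.8 & 160
\end{tabular}
\end{center}
For $p=10^4$ and $\tau=0.9$, the target $E(V)\le1$ allows $q=89$ by (\ref{MB}), and about $q=420$ by the new bound. These are large-sample figures, since they omit the factor $1+C\eps$.

\section{Discussion}\label{sec.disc}

The order $q^2/p$ is the cost of allowing single observations to decide a selection. Without that possibility, no procedure is asymptotically worse than a one-sided test of a normal mean, however complex it is and whatever the dimension.

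Our inequalities hold for finite samples, but we have not evaluated $c$ and $C$, and the powers of $n$ in $\eps$ are unlikely to be optimal. For small samples, (\ref{MB}) remains the explicit guarantee. We also do not know whether the unperturbed Lasso obeys the new bound for general dependent, non-Gaussian designs.

\section{Appendix}

Fix $k\in N$ and drop it from the notation. Then $U=E^*h_I$, where $h_I\in[0,1]$ is the probability that $k\in\hat S^\Lambda(I)$ given $I$ and the data. It depends on the data only through $(Z_i)_{i\in I}$. The condition $\eps\le c$ lets us assume that $n$ is large. Put $T=-\Phi^{-1}(\zeta)$, so that
\[
T\ge1,\qquad cL\le T^2\le10L,\qquad \zeta\le\varphi(T)\le2T\zeta.
\]
The function $J=\varphi\circ\Phi^{-1}$ is concave, symmetric about $1/2$ and zero at $0$ and $1$. It satisfies $J'=-\Phi^{-1}$ and $JJ''=-1$. By concavity,
\begin{equation}\label{Jfacts}
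J(y)\ge\tfrac12\min(y,1-y),\qquad J(y)\le J(r(y))\le J(y)+J(\zeta).
\end{equation}
We also use the elementary bounds
\begin{equation}\label{phifacts}
\varphi(x)\le e^{T|x-y|}\varphi(y)\quad(|x|,|y|\le T),\qquad (\log\Phi)'(x)\le1+|x|\quad(x\in\mathbb R).
\end{equation}

\subsection{Properties of the bound}

\begin{lemma}\label{lem.psi}
Relations (\ref{sandwich}) and (\ref{asym}) hold, and $\Psi\ge c\theta^3$. If $t,\eta\ge0$ and $\Gamma(t)\le e^\eta\theta$, then $\Phi(-t)\le e^{C\eta}\Psi$.
\end{lemma}

\begin{proof}
Since $E\,\Phi(z+G-t)=\Phi((z-t)/\sqrt2)$, we have
\[
0\le\Phi((z-t)/\sqrt2)-\Gamma(t)=E\big[(\Phi(z+G-t)-\tau)1_{G>t}\big]\le(1-\tau)\Phi(-t).
\]
At $t=\Gamma^{-1}(\theta)$ this is (\ref{sandwich}). The expansion of $\Psi_0$ follows from $\Phi(-x)\sim\varphi(x)/x$ and $-\Phi^{-1}(\theta)=\sqrt{2\log(1/\theta)}+o(1)$. It gives $\Psi\ge c\theta^3$. Next, $\Gamma(t)\ge\tau\Phi(-t)$ gives $\Psi\le\theta/\tau$, so $\Psi\le\Psi_0(\theta/\tau,\tau)=o(\theta)$ by (\ref{sandwich}). A second use of (\ref{sandwich}) gives $\Psi\sim\Psi_0$.

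With $G'$ an independent copy of $G$, $\Gamma(t)=P(G'\le z,\ G'-G\le z-t)$. This is log-concave in $t$ by Pr\'ekopa's theorem. For $t>0$, the slope $-(\log\Gamma)'(t)$ is therefore at least $-(\log\Gamma)'(0)\ge c$, and also at least $t^{-1}\log(\Gamma(0)/\Gamma(t))$. Here $\Gamma(0)\ge\tau/2$, and $\Gamma(t)\le e^{-(t-z)^2/4}$ for $t\ge z$. Hence $-(\log\Gamma)'(t)\ge c(1+t)$. For $0\le t\le\Gamma^{-1}(\theta)$, (\ref{phifacts}) now gives
\[
\log\frac{\Phi(-t)}{\Psi}\le\int_t^{\Gamma^{-1}(\theta)}(1+x)\,dx\le C\log\frac{\Gamma(t)}\theta.
\]
For larger $t$ we have $\Phi(-t)\le\Psi$.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

Lemma~\ref{lem.level} shows that averaging over half-samples gives $\ell(U)$ a discrete gradient of length at most about one. Lemma~\ref{lem.bob} is an isoperimetric inequality for such gradients. Proposition~\ref{prop} combines them.

\begin{lemma}[Gradient of a subsample average]\label{lem.level}
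Let $g_I\in[\zeta,1-\zeta]$ be fixed numbers, $u=E^*g_I$ and $d_i=u-E^*(g_I\mid i\notin I)$. Then $\sum_id_i^2\le CJ(u)^2$. Moreover, for $0<\alpha\le1/T$,
\begin{equation}\label{level}
\sum_{i:\,|d_i|\le\alpha J(u)}d_i^2\le(1+CT\alpha+Cn^{-1/2})\,J(u)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $I$ be the first $m$ elements of a uniform random permutation, and let $K$ be an independent $\mathrm{Bin}(n,1/2)$ variable. Put $s_i=1$ if $i$ is among the first $K$ elements and $s_i=-1$ otherwise. The $s_i$ are independent uniform signs. The probability $P(s_i=1\mid I)$ equals $1-E(m-K)_+/m$ if $i\in I$, and $E(K-m)_+/(n-m)$ otherwise. Also $E|K-m|\le\sqrt n$ and $\mathrm{Cov}(g_I,1_{i\in I})=(1-m/n)d_i$. Hence $E(g_Is_i)=\gamma d_i$, with a constant $\gamma\ge1-Cn^{-1/2}$. For a unit vector $b$, the sum $R=\sum b_is_i$ and any real $y$, it follows that
\begin{equation}\label{dual}
\gamma\sum_ib_id_i=E(g_IR)\le yu+E(R-y)_+.
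\end{equation}
Note that $yu+E(G-y)_+=J(u)$ at $y=-\Phi^{-1}(u)$.

Let $G_i$ be further independent standard normal variables. Then $G=\sum b_is_i|G_i|$ is standard normal, and $E(g_IR)=\sqrt{\pi/2}\,E(g_IG)\le\sqrt{\pi/2}\,J(u)$. Maximising over $b$ proves the first claim.

For (\ref{level}), we may assume that the left side exceeds $J(u)^2$. Take $b_i$ proportional to $d_i$ on the indices in the sum, and zero elsewhere. Then $|b_i|\le\alpha$. Embed $R$ in a Brownian motion $W$ by successive exit times, so that $R$ has the law of $W_\vartheta$ with $\vartheta=\sum b_i^2\vartheta_i$. The $\vartheta_i$ are independent copies of the exit time from $[-1,1]$. They have mean one and $Ee^{x\vartheta_i}=1/\cos\sqrt{2x}$ for $0\le x<\pi^2/8$. Thus $Ee^{x(\vartheta_i-1)}\le e^{C_0x^2}$ for $0\le x\le1$, with an absolute constant $C_0$. Put $v=1+(C_0+2)T\alpha$. Since $Tb_i^2/\alpha\le1$ and $\sum b_i^4\le\alpha^2$,
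\[
E(\vartheta-v)_+\le Ee^{(T/\alpha)(\vartheta-v)}\le e^{C_0T^2-(C_0+2)T^2}=e^{-2T^2}.
\]
Optional stopping and $E(W_{\vartheta\vee v}-W_v)^2=E(\vartheta-v)_+$ give
\[
E(R-y)_+\le E(W_{\vartheta\vee v}-y)_+\le E(W_v-y)_++e^{-T^2}.
\]
At $y=-\sqrt v\,\Phi^{-1}(u)$, the right side of (\ref{dual}) is therefore at most $\sqrt v\,J(u)+e^{-T^2}$. Finally, $e^{-T^2}=2\pi\varphi(T)^2\le Cn^{-1/2}J(u)$.
\end{proof}

\begin{lemma}[Isoperimetry with small increments]\label{lem.bob}
Let $Z'$ be independent of $Z=(Z_1,\ldots,Z_n)$. Let $f$ be a function of $Z$, and $f_i$ a function of $Z'$ and $(Z_j)_{j\ne i}$, all with values in $[\zeta,1-\zeta]$. If $0<\rho\le1/(2T)$ and $\kappa=1+4T\rho$, then
\[
J(Ef)\le E\Big(J(f)^2+\kappa\sum_i(f-f_i)^2\Big)^{1/2}+3T\sum_iP\big(|f-f_i|>\rho J(f_i)\big).
\]
\end{lemma}

\begin{proof}
Let $A_y(x)=J(y)+J'(y)(x-y)$. We first show, for $x,y\in[\zeta,1-\zeta]$, that
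\begin{equation}\label{point}
A_y(x)\le\big(J(x)^2+\kappa(x-y)^2\big)^{1/2}+3T\big(|x-y|-\rho J(y)\big)_+.
\end{equation}
We have $|J'|\le T$ on $[\zeta,1-\zeta]$. On the subinterval where $|x-y|\le\rho J(y)$, this gives $J(x)\ge J(y)/2$, and so $|J'(x)-J'(y)|\le2\rho$. On that subinterval,
\[
(A_y^2-J^2)''(x)=2J'(y)^2-2J'(x)^2+2\le2\kappa.
\]
The function $A_y^2-J^2$ and its derivative vanish at $y$, so (\ref{point}) holds there. It extends to all $x$, because $A_y(x)-(J(x)^2+\kappa(x-y)^2)^{1/2}$ has Lipschitz constant at most $T+\sqrt{T^2+\kappa}\le3T$.

Let $E_j$ be expectation given $Z',Z_1,\ldots,Z_j$. Put $M_j=E_jf$ and $Y_{ij}=E_j(f-f_i)$, and let $\chi_j$ be the indicator of $|f-f_j|>\rho J(f_j)$. By independence, $y_j=E_jf_j$ equals $E_{j-1}f_j$. Concavity of $J$ gives $|M_j-y_j|\le\rho J(y_j)+E_j\chi_j$. By concavity again, and (\ref{point}),
\[
J(M_{j-1})\le A_{y_j}(M_{j-1})=E_{j-1}A_{y_j}(M_j)\le E_{j-1}\big(J(M_j)^2+\kappa Y_{jj}^2\big)^{1/2}+3TE_{j-1}\chi_j.
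\]
Set $R_j=(J(M_j)^2+\kappa\sum_{i\le j}Y_{ij}^2)^{1/2}$. Jensen's inequality for the Euclidean norm yields
\[
E_{j-1}R_j\ge\Big(\big[E_{j-1}(J(M_j)^2+\kappa Y_{jj}^2)^{1/2}\big]^2+\kappa\sum_{i<j}Y_{i,j-1}^2\Big)^{1/2}\ge R_{j-1}-3TE_{j-1}\chi_j.
\]
Take expectations and sum over $j$, noting that $R_0=J(Ef)$.
\end{proof}

The next result allows a slightly lower threshold, which is needed for Theorem~\ref{T2}.

\begin{proposition}\label{prop}
Let $U=E^*h_I$, where $h_I\in[0,1]$ is any function of $(Z_i)_{i\in I}$, and suppose $E(U)\le\theta$. Let $\delta\ge1/n$, $\beta=\delta^{1/3}$ and $\eps=L^{3/2}\beta\le c$. Then
\[
a:=P(U\ge\tau-L\beta)\le(1+C\eps)\Psi(\theta,\tau)+C\omega(\delta)/\delta.
\]
\end{proposition}

\begin{proof}
Write $\omega=\omega(\delta)$, and note that $T^3\beta\le C\eps$ is small.

\emph{Step 1: a gradient bound.} Let $Z'$ be an independent copy of the data, used to define all the $U^{(i)}$. Put
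\[
F=\ell(U),\qquad F_i'=\ell(U^{(i)}),\qquad F_i^-=\ell\big(E^*(h_I\mid i\notin I)\big).
\]
Say that $i$ is of the first kind if $|F_i^--F_i'|\le2\beta^2$, and then set $F_i=F_i^-$. Otherwise set $F_i=F_i'$. The variable $F_i$ does not depend on $Z_i$. Call $i$ good if $|F-F_i'|\le\beta^3$, and bad otherwise. The expected number of bad indices is $\omega$, and $|F-F_i|\le3\beta^2$ for every good $i$.

Apply Lemma~\ref{lem.level}, for fixed data, to $g_I=r(h_I)$. Then $J(u)=\varphi(F)$ and $d_i=\Phi(F)-\Phi(F_i^-)$. For good $i$ of the first kind, (\ref{phifacts}) shows that $|d_i|/J(u)$ is within a factor $e^{3T\beta^2}$ of $|F-F_i|$. By (\ref{level}) with $\alpha=6\beta^2$, these indices contribute at most $1+CT\beta^2+Cn^{-1/2}$ to $\sum(F-F_i)^2$. Any other good index has $|F-F_i^-|\ge\beta^2$, and hence $|d_i|\ge\beta^2J(u)/2$. There are at most $C\beta^{-4}$ of these, by the first claim of the lemma, and each contributes at most $\beta^6$. As $n^{-1/2}\le\beta$,
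\begin{equation}\label{grad}
\sum_{i\text{ good}}(F-F_i)^2\le1+CT\beta.
\end{equation}

\emph{Step 2: a differential inequality.} With $G$ independent of $F$, let
\[
H(s)=P(F+\beta G>s)=E\,\Phi((F-s)/\beta).
\]
Fix $s$, and put $f=r(\Phi((F-s)/\beta))$ and $f_i=r(\Phi((F_i-s)/\beta))$. The map $\Phi^{-1}\circ r\circ\Phi$ takes values in $[-T,T]$, and it is $1$-Lipschitz by (\ref{Jfacts}). For good $i$, (\ref{phifacts}) therefore gives
\[
|f-f_i|\le e^{3T\beta}\,\frac{|F-F_i|}\beta\,\min\{J(f),J(f_i)\}\le6\beta J(f_i).
\]
Apply Lemma~\ref{lem.bob} with $\rho=6\beta$, and use (\ref{grad}) for the good indices. The bad indices increase the square root by at most twice their number. We obtain
\[
J(Ef)\le(1+CT\beta)\,\beta^{-1}EJ(f)+5T\omega.
\]
By (\ref{Jfacts}), $J(Ef)\ge J(H(s))$ and $\beta^{-1}EJ(f)\le-H'(s)+2T\zeta/\beta$. With $x_0=\omega/\beta+\zeta/\beta^2$, this gives
\[
J(H(s))\le-(1+CT\beta)H'(s)+CT\beta x_0.
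\]
If $x_0\le H(s)\le1-x_0$, then $x_0\le2J(H(s))$ and the last term can be absorbed. Thus, for some $\sigma=1+CT\beta$,
\begin{equation}\label{ode}
J(H(s))\le-\sigma H'(s)\qquad\text{whenever }x_0\le H(s)\le1-x_0.
\end{equation}

\emph{Step 3: integration.} Markov's inequality gives $a\le\theta/(\tau-L\beta)\le\min(C\theta,1/2)$. This proves the claim if $\omega>\delta\theta$. If $(1-\zeta)a<x_0$, the claim follows from $\zeta/\beta^2\le\theta^5n^{-4}\le C\eps\Psi$. We may therefore assume that $x_0\le2\beta^2\theta$ and $x_0\le(1-\zeta)a$. Define $t$ and $T_0$ by $\Phi(-t)=(1-\zeta)a$ and $\Phi(-T_0)=x_0$. Then $0\le t\le T_0\le T$.

Define the increasing function $w$ by $H(w(x))=\Phi(-x)$, so that $w(G)$ has the law of $F+\beta G$. By (\ref{ode}), $w'\le\sigma$ on $[-T_0,T_0]$. At $s_0=\ell(\tau-L\beta)-T\beta$ we have $H(s_0)\ge a\Phi(T)=\Phi(-t)$. Hence $w(t)\ge s_0\ge z-CT^2\beta$. For all $x\ge-T_0$, we have $(t-x)_+\le2T$ and
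\[
\frac{w(x)}{\sqrt{1-\beta^2}}\ \ge\ \frac{s_0-\sigma(t-x)_+}{\sqrt{1-\beta^2}}\ \ge\ z-(t-x)_+-CT^2\beta.
\]
For any real $y$, $\Phi(y)=E\,\Phi((y+\beta G)/\sqrt{1-\beta^2})$. Together with (\ref{phifacts}), this gives
\[
\theta+\zeta\ \ge\ E\,\Phi(F)\ =\ E\,\Phi\big(w(G)/\sqrt{1-\beta^2}\big)\ \ge\ e^{-CT^3\beta}\,\big(\Gamma(t)-x_0\big).
\]
So $\Gamma(t)\le e^{C\eps}\theta$, and Lemma~\ref{lem.psi} yields $(1-\zeta)a=\Phi(-t)\le e^{C\eps}\Psi$.
\end{proof}

Theorem~\ref{T1} follows by summing over $k\in N$.

\subsection{Proof of Corollary~\ref{Cor}}

Small influence passes from the base procedure to its average. Below, equal infinite probits are understood to differ by zero.

\begin{lemma}\label{lem.avg}
Let $h_I^{(i)}$ be $h_I$ with $Z_i$ replaced by an independent copy. Suppose that $P(|\Phi^{-1}(h_I)-\Phi^{-1}(h_I^{(i)})|>\delta/2)\le b$ for all $I$ and $i$. Then $\omega(\delta)\le2nb/(\delta\zeta)$.
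\end{lemma}

\begin{proof}
Fix $i$ and let $X$ be the fraction of subsamples for which the event in the hypothesis occurs, so $E(X)\le b$. The map $\psi(x)=\Phi(\Phi^{-1}(x)+\delta/2)$ is concave and satisfies $\psi(x)\ge x$. Since $r(x)$ is a convex combination of $x$ and $1/2$, Jensen's inequality gives $r(U)\le\psi(r(U^{(i)}))+X$. The same holds with $U$ and $U^{(i)}$ exchanged. Hence $|\ell(U)-\ell(U^{(i)})|>\delta$ forces $X\ge\delta\varphi(T)/2\ge\delta\zeta/2$. Now apply Markov's inequality and sum over $i$.
\end{proof}

In Corollary~\ref{Cor}, condition on the noise added to all variables other than $k$. Variable $k$ is then selected with probability $\Phi(y/\sigma)$, where $y$ is its score minus the $q$th largest of the other perturbed scores. One observation changes $y$ by at most $2\Delta$. Take $\delta=\max(4\Delta/\sigma,1/n)$ and average over the conditioned noise. Concavity of $\psi$ gives $h_I\le\psi(h_I^{(i)})$ and $h_I^{(i)}\le\psi(h_I)$. Lemma~\ref{lem.avg} applies with $b=0$, and Theorem~\ref{T1} completes the proof.\qed

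\subsection{Proof of Theorem~\ref{T2}}\label{sec.pT2}

We regard $h_I$ and $U$ as functions of $\xi$, whose rows are now the independent observations. Rotation invariance shows that $U$ is close to a polynomial of degree $O(L)$ (Lemma~\ref{lem.deg}). It can therefore be smoothed at little cost (Lemma~\ref{lem.smooth}), and the smoothed version has small influences (Lemma~\ref{lem.infl}). Set
\[
s=\lceil6L\rceil\le7L,\qquad t=(L\nu)^{1/8}\in[n^{-1/8},1].
\]
Then $2^{-s}\le(\theta/n)^4$. Since $L^{14}/n\le\eps^8$, we may also assume $1296s^6\le m/2$.

Fix $I$. Let $O$ be uniformly distributed on the group of orthogonal maps of $\mathbb R^I$ which fix each column of $D_I$. Replacing $\xi_I$ by $O\xi_I$ multiplies the subsampled data matrix by $O$. Hence $h_I(O\xi_I)=h_I(\xi_I)$.

Let $v_i=O^Te_i$, where $e_i$ is a coordinate vector. The component of $v_i$ in the column space of $D_I$ is fixed and has squared length at most $\nu$. The other component is uniform on a sphere of radius at most one, in a space of dimension at least $m(1-\nu)\ge m/2$. A coordinate of a uniform unit vector in dimension $l$ has $2j$th moment at most $(2j-1)!!/l^j\le(j/l)^j$. Write $\|\cdot\|_{j}$ for the $L^{j}$ norm and $|\cdot|$ for the Euclidean or Frobenius norm. For a fixed matrix $M$ and an independent copy $v_i'$ of $v_i$, Minkowski's inequality gives
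\begin{equation}\label{sphere}
\big\|\,|v_i^TM|\,\big\|_{2j}\le\big(\sqrt\nu+\sqrt{2j/m}\big)|M|,\qquad
\|v_i^Tv_i'\|_{2j}\le\nu+\sqrt{2j/m}\le3\sqrt{j/m}.
\end{equation}

\begin{lemma}\label{lem.deg}
There is a polynomial $Q$ in $\xi$, of degree less than $4s$, with $E(U-Q)^2\le2^{1-s}$.
\end{lemma}

\begin{proof}
Let $\hat h_I(\alpha)$, $\alpha\in\{0,1,\ldots\}^{n\times d}$, be the coefficients of $h_I$ in the orthonormal Hermite basis. Let $R(\alpha)$ be the set of non-zero rows of $\alpha$. We claim that, for $j\ge4s$,
\begin{equation}\label{rows}
\sum_{\deg\alpha=j,\ |R(\alpha)|\le s}\hat h_I(\alpha)^2\le2^{-s}\sum_{\deg\alpha=j}\hat h_I(\alpha)^2.
\end{equation}
Represent the degree $j$ part of $h_I$ by the symmetric tensor $A\in(\mathbb R^I\otimes\mathbb R^d)^{\otimes j}$ which has entry $(\alpha!/j!)^{1/2}\hat h_I(\alpha)$ at each index sequence with multiplicities $\alpha$. Then $|A|^2=\sum_{\deg\alpha=j}\hat h_I(\alpha)^2$. The tensor $A$ is proportional to the $j$th derivative of the degree $j$ part, so it is invariant when $O$ acts on all row indices at once.

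Fix rows $i_1,\ldots,i_{4s}\in I$. The sum of squares of the entries of $A$ with these first $4s$ row indices is the quadratic form at $A$ of the operator $\bigotimes_le_{i_l}e_{i_l}^T$, acting on those indices. By invariance, this operator may be replaced by $K=E\bigotimes_lv_{i_l}v_{i_l}^T$. The sum is therefore at most $|K|\,|A|^2$. By H\"older's inequality and (\ref{sphere}),
\[
|K|=\Big(E\prod_{l=1}^{4s}(v_{i_l}^Tv_{i_l}')^2\Big)^{1/2}\le(36s/m)^{2s}.
\]
At most $m^ss^{4s}$ sequences $i_1,\ldots,i_{4s}$ take no more than $s$ values. As $m^ss^{4s}(36s/m)^{2s}=(1296s^6/m)^s\le2^{-s}$, this proves (\ref{rows}).

The coefficient $\hat h_I(\alpha)$ vanishes unless $R(\alpha)\subseteq I$, an event of $P^*$-probability at most $2^{-|R(\alpha)|}$. By the Cauchy--Schwarz inequality,
\[
\hat U(\alpha)^2=\big(E^*\hat h_I(\alpha)\big)^2\le2^{-|R(\alpha)|}E^*\hat h_I(\alpha)^2.
\]
Sum this over $\deg\alpha\ge4s$, using $\sum_\alpha\hat h_I(\alpha)^2\le1$. The terms with $|R(\alpha)|>s$ contribute at most $2^{-s}$. By (\ref{rows}), so do the others. Take $Q$ to be the part of $U$ of degree less than $4s$.
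\end{proof}

Let $\xi'$ be an independent copy of $\xi$ and put $\xi(x)=\xi\cos x+\xi'\sin x$. Define
\[
g_I(y)=E\,h_I(y\cos t+\xi_I'\sin t),\qquad \bar U=E^*g_I(\xi_I)=E\big(U(\xi(t))\mid\xi\big).
\]
Note that $E(\bar U)=E(U)\le\theta$.

\begin{lemma}\label{lem.smooth}
$P(U>\bar U+19st)\le58\cdot2^{-s}t^{-3}$.
\end{lemma}

\begin{proof}
Take $28s$ equally spaced angles in $[0,2\pi)$, starting at $0$. Let $\Omega$ be the event that $|U(\xi(x))-Q(\xi(x))|\le t$ at all these angles and at $x=t$. Each $\xi(x)$ has the law of $\xi$, so $P(\Omega^c)\le58s\,2^{-s}t^{-2}$ by Lemma~\ref{lem.deg}.

The function $x\mapsto Q(\xi(x))$ is a trigonometric polynomial of degree less than $4s$. If $M$ is its maximal absolute value, Bernstein's inequality bounds its derivative by $4sM$. On $\Omega$, comparison with the nearest grid point gives $M\le2+\pi M/7$, so $M\le4$. It follows that $|U(\xi(t))-U(\xi)|\le16st+2t\le18st$ on $\Omega$. Thus $U-\bar U\le18st+P(\Omega^c\mid\xi)$. Apply Markov's inequality to the last term, at level $st$.
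\end{proof}

\begin{lemma}\label{lem.infl}
Let $\xi^{(i)}$ be $\xi$ with row $i$ replaced by that of $\xi'$. For all $I$ and $i$,
\[
\big\|\Phi^{-1}(g_I(\xi_I))-\Phi^{-1}(g_I(\xi_I^{(i)}))\big\|_{2s}\le Ct^3.
\]
\end{lemma}

\begin{proof}
We may assume that $i\in I$ and that $g_I$ is not identically $0$ or $1$. Then $F_I=\Phi^{-1}\circ g_I$ is smooth. Apply the Neyman--Pearson lemma to two normal laws with means $y\cos t$ and $y'\cos t$ and with covariance $\sin^2t$ times the identity. It gives $F_I(y')\le F_I(y)+|y-y'|\cot t$, so $|\nabla F_I|\le1/t$.

The function $F_I$ inherits the invariance of $h_I$, so $\nabla F_I(Oy)=O\nabla F_I(y)$. Row $i$ of $\nabla F_I(\xi_I)$ therefore has the law of $v_i^T\nabla F_I(\xi_I)$, with $v_i$ independent of $\xi$. By (\ref{sphere}) and $\nu\ge L/n$, its length has $L^{2s}$ norm at most $C\sqrt\nu/t$.

Move row $i$ along $\xi_i\cos x+\xi_i'\sin x$ for $0\le x\le\pi/2$, keeping the other rows fixed. At each $x$, the matrix is standard normal, and the velocity of row $i$ is an independent standard normal vector. Since $\|G\|_{2s}\le\sqrt s$, the derivative of $F_I$ along this path has $L^{2s}$ norm at most $C\sqrt{s\nu}/t\le Ct^3$. Integrate over $x$.
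\end{proof}

To finish the proof, take $\beta=C_1t$ and $\delta=\beta^3\ge n^{-3/8}$. Choose the constant $C_1$ so large that $19st\le L\beta$ and that the bound in Lemma~\ref{lem.infl} is at most $\delta/4$. By Markov's inequality, Lemma~\ref{lem.avg} applies to the functions $g_I$ with $b=4^{-s}\le(\theta/n)^8$. The influence term of $\bar U$ thus satisfies
\[
\omega(\delta)/\delta\le2nb/(\delta^2\zeta)\le2\theta^3/n.
\]
Lemma~\ref{lem.smooth} and Proposition~\ref{prop}, applied to $\bar U$, give
\[
P(U\ge\tau)\le P(\bar U\ge\tau-L\beta)+58\cdot2^{-s}t^{-3}\le(1+CL^{3/2}t)\Psi+C\theta^3/n.
\]
Here $L^{3/2}t=\eps$, and $\theta^3/n\le C\eps\Psi$ by Lemma~\ref{lem.psi}. Summing over $k\in N$ proves Theorem~\ref{T2}.\qed

\medskip
For Remark~\ref{rem.B}, apply Hoeffding's inequality given the data. The observed frequency of $k\in\hat S^\Lambda(I)$ exceeds $U+\sqrt{2L/B}$ with probability at most $(\theta/n)^4\le C\eps\Psi$. Increasing $\beta$ by $\sqrt{2/(LB)}$ in Proposition~\ref{prop} absorbs this shift of the threshold, and does not increase $\omega(\delta)/\delta$.

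\subsection{Proof of Theorem~\ref{T3}}

Each procedure selects the variables independently, with probability $\theta$ each, so the hypotheses of (\ref{MB}) hold. Let $x_1,\ldots,x_n$ be the observations of one variable.

(a) Put $G=n^{-1/2}\sum_ix_i$ and $G_I=n^{-1/2}(\sum_{i\in I}x_i-\sum_{i\notin I}x_i)$. These variables are standard normal, and $G$ is independent of the family $(G_I)$. Selection on $I$ means $G+G_I>-\sqrt2\,\Phi^{-1}(\theta)$. Let $\eta=n^{-1/6}$ and $Y=P^*(G_I>-z-\eta)$. Then $E(Y)=\Phi(z+\eta)\ge\tau+c\eta$.

For independent $I$ and $I'$, the correlation of $G_I$ and $G_{I'}$ has mean square $1/(n-1)$. The maximal correlation of a bivariate normal pair is the absolute value of its correlation, so $\mathrm{Var}(Y)\le(n-1)^{-1/2}$. Chebyshev's inequality gives $P(Y<\tau)\le Cn^{-1/6}$. The independent events $\{Y\ge\tau\}$ and $\{G\ge-\sqrt2\,\Phi^{-1}(\theta)+z+\eta\}$ together imply $U\ge\tau$. By (\ref{phifacts}), the second has probability at least $e^{-C\sqrt L\eta}\Psi_0$.

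(b) First select the variable if $\max_{i\in I}x_i\le y$, where $\Phi(y)^m=\theta$. Then $U=1$ with probability $\Phi(y)^n=\theta^2$. Next select it if $\max_{i\in I}x_i>y'$, where $\Phi(y')^m=1-\theta$. Then $U\ge1/2$ as soon as some $x_i$ exceeds $y'$, which has probability $1-(1-\theta)^2\ge\theta$.\qed

\begin{thebibliography}{99}
\bibitem[Bakry and Ledoux(1996)]{BL} Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 259--281.
\bibitem[Barthe and Maurey(2000)]{BM} Barthe, F. and Maurey, B. (2000). Some remarks on isoperimetry of Gaussian type. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 419--434.
\bibitem[Beinrucker et al.(2016)]{BDB} Beinrucker, A., Dogan, \"U. and Blanchard, G. (2016). Extensions of stability selection using subsamples of observations and covariates. \emph{Statist. Comput.} 26, 1059--1077.
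\bibitem[Bobkov(1997)]{Bob} Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.} 25, 206--214.
\bibitem[B\"uhlmann and Yu(2002)]{BY} B\"uhlmann, P. and Yu, B. (2002). Analyzing bagging. \emph{Ann. Statist.} 30, 927--961.
\bibitem[Capitaine et al.(1997)]{CHL} Capitaine, M., Hsu, E. P. and Ledoux, M. (1997). Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. \emph{Electron. Comm. Probab.} 2, 71--81.
\bibitem[Dong et al.(2022)]{DRS} Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. \emph{J. R. Statist. Soc. B} 84, 3--37.
\bibitem[Kane(2011)]{Kane} Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} 20, 389--412.
\bibitem[Meinshausen and B\"uhlmann(2010)]{MB} Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection. \emph{J. R. Statist. Soc. B} 72, 417--473. arXiv:0809.2932.
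\bibitem[Melikechi and Miller(2024)]{MM} Melikechi, O. and Miller, J. W. (2024). Integrated path stability selection. arXiv:2403.15877.
\bibitem[Mossel et al.(2010)]{MOO} Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.
\bibitem[O'Donnell(2014)]{OD} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Pisier(1986)]{Pis} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.
\bibitem[Shah and Samworth(2013)]{SS} Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. \emph{J. R. Statist. Soc. B} 75, 55--80.
\bibitem[Soloff et al.(2024)]{SBW} Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.} 25. arXiv:2301.12600.
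\bibitem[Sun and Melikechi(2026)]{SM} Sun, Q. and Melikechi, O. (2026). Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638.
\end{thebibliography}

\end{document}
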